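# Convergence Acceleration without Symmetry: Periodical Over-Relaxation of the Nonlinear Jacobi Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodical successive over-relaxation (PSOR) accelerates a fixed-point iteration by varying only its relaxation factor. Its known guarantees rely on the spectrum of a single Jacobian matrix or on a convex objective. We ask whether PSOR can accelerate the Jacobi method for fully nonlinear elliptic difference equations, where neither is available. The first half of this study gives a general criterion, valid in any normed space. If products of the secant matrices of a map are Hölder continuous in the number of factors, then $2S^{1-\delta}$ predetermined over-relaxed steps approximately reproduce $S$ plain steps from every initial point, where $\delta>0$. The second half treats uniformly elliptic Bellman–Isaacs equations on a grid of side $n$. PSOR halves the maximum-norm error every $O(n^{2-2\delta})$ sweeps, whereas a constant factor needs order $n^2$. For the corresponding stochastic games with discount $\zeta$, it reduces the cost of value iteration to $O((1-\zeta)^{-1+\delta})$ sweeps per halving. We also prove that the Chebyshev rate is unattainable on this class: in dimension at least two, for a fixed small ellipticity constant, every predetermined sequence of factors needs $\Omega(n^{1+c})$ sweeps for some $c>0$.

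## I. Introduction

Over-relaxation is one of the cheapest modifications of a fixed-point iteration, since it needs no stored history and no derivatives. Takabe and Wadayama [1], starting from the step sizes learned by deep-unfolded gradient descent, proposed repeating a sequence of relaxation factors given by reciprocal Chebyshev nodes. They proved that this *Chebyshev-PSOR* accelerates a differentiable iteration near a fixed point with a Hermitian Jacobian matrix. Their first example was the Jacobi method for a linear equation.

Global guarantees for long steps have since been found in convex optimization. Grimmer, Shu and Wang [3] and Altschuler and Parrilo [4] improved the complexity exponent of gradient descent by the choice of step sizes alone. The results extend to the proximal gradient method [5] and to relaxation factors of the proximal point method [6]. Liu and Ye [7] showed that the exponent of [4] is optimal for predetermined nonnegative steps. All these upper bounds use a convex objective and an inner product.

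However, the Jacobi method is also a basic solver for equations with no such structure, namely monotone discretizations of fully nonlinear elliptic equations [8]. In control and game theory it is called value iteration. Its update map is piecewise affine, and the pieces are non-symmetric, do not commute, and may have non-real eigenvalues. Its convergence follows from the maximum principle. This raises our question:

> *Can a fixed periodic sequence of relaxation factors accelerate the nonlinear Jacobi method from every initial point?*

For general Bellman operators, linear combinations of iterates and residuals cannot improve the worst-case order of the iteration count [9], [10]. The improved exponents in [9], [11] concern affine maps under spectral assumptions. We know of no earlier method of this type, with or without momentum, that provably improves the exponent for uniformly elliptic nonlinear equations.

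The study has two parts. The contributions of the first part are 1) a condition on secant matrices that replaces symmetry and differentiability, and 2) explicit PSOR factors that accelerate every map satisfying it. The contributions of the second part are 1) an affirmative answer to the question above, and 2) a lower bound that excludes the square-root speed-up of Chebyshev-PSOR.

Section II contains preliminaries. Section III constructs the factors, Section IV treats the Jacobi method, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

Let $(X,\|\cdot\|)$ be a real normed space. For $f:X\to X$, we write $f^k$ for the $k$-fold composition and $R(x):=x-f(x)$ for the residual. Given a set $\mathcal J$ of linear maps, a *$k$-product* is a map $J_k\cdots J_1$ with all $J_j\in\mathcal J$. The $0$-product is the identity $I$.

### B. Periodical SOR

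The SOR iteration with factors $\omega_k$ is
$$x^{(k+1)}=x^{(k)}+\omega_k\big(f(x^{(k)})-x^{(k)}\big)=x^{(k)}-\omega_kR(x^{(k)}).\tag{1}$$
Following [1], we call it a PSOR of period $T$ if $\omega_{k+T}=\omega_k$ for all $k$. A step with $\omega_k=1$ is a *plain step*. We put $t_k:=\omega_0+\dots+\omega_{k-1}$.

### C. Nonlinear Jacobi method

Let $\Omega=\{1,\dots,n-1\}^d$, and extend vectors in $\mathbb R^\Omega$ by zero outside $\Omega$. A *$\lambda$-elliptic weight* is a probability vector $w$ on $\{-1,0,1\}^d$ such that $w(\xi)=w(-\xi)$ for all $\xi$, and $w(e_i)\ge\lambda$ for each coordinate vector $e_i$. Here $0<\lambda\le 1/(2d)$. Let $\mathcal P(\lambda)$ be the set of matrices
$$(Px)_p=\sum_\xi w_p(\xi)\,x_{p+\xi}\qquad(p\in\Omega)$$
whose weights $w_p$ are all $\lambda$-elliptic. Weights at different sites are unrelated, so $P$ is in general not symmetric.

For $\zeta\in[1/2,1]$, let $\mathcal F(n,d,\lambda,\zeta)$ be the class of maps
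$$f(x)_p=\min_u\max_v\Big[b_p^{uv}+\zeta\sum_\xi w_p^{uv}(\xi)\,x_{p+\xi}\Big].\tag{2}$$
The indices $u,v$ range over finite sets, the numbers $b_p^{uv}$ are arbitrary, and the weights are $\lambda$-elliptic.

For $\zeta=1$, such a map arises by solving the $p$th equation of the Isaacs scheme
$$\min_u\max_v\Big[g_p^{uv}+\sum_{\xi\ne0}c_p^{uv}(\xi)\,(x_{p+\xi}-2x_p+x_{p-\xi})\Big]=0$$
for $x_p$. This is the Jacobi method, and Dirichlet data can be absorbed into $g$. Allowing $w(0)>0$ includes its damped versions. For $\zeta<1$, iterating (2) is value iteration for a discounted zero-sum stochastic game.

We define
$$\kappa:=\min\{n^2,\,(1-\zeta)^{-1}\}.$$
Already for the linear model problem $w(\pm e_i)=1/(2d)$, a constant SOR factor needs order $\kappa$ iterations to halve the error.

### D. Brief review of long-step methods

Reciprocal Chebyshev nodes go back to Young [2], and they reduce $\kappa$ to $\sqrt\kappa$ for symmetric linear problems. Scheduled relaxation of the linear Jacobi method is studied in [12].

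Our construction uses two earlier ideas. The first is to alternate damping and extrapolation recursively. It appears in the telescopic projective integrators of Gear and Kevrekidis [13], with a linear stability analysis, and recursive schedules also underlie [3], [4]. The second is to bound a derivative by applying a Hölder estimate to difference quotients, as in elliptic regularity theory [14, Sec. 5.3].

## III. PSOR Factors for Regular Iterations

### A. Regular iterations

Let $K\ge1$ and $0<\alpha\le1$. A nonempty set $\mathcal J$ of linear maps of norm at most one is *$(K,\alpha)$-regular* if
$$\|VU-U\|\le K\,(h/k)^\alpha\tag{3}$$
for all $h,k\ge1$, every $k$-product $U$ and every $h$-product $V$. For a single contraction $J$ and $\alpha=1$, this is the classical Ritt condition $\sup_k k\|J^{k+1}-J^k\|<\infty$ [17].

A map $f$ is *$(K,\alpha)$-regular* if there is such a set $\mathcal J$ with the following property: for all $x,y$, some $J\in\mathcal J$ satisfies
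$$f(x)-f(y)=J(x-y).$$
We fix such an $f$ throughout this section. It is nonexpansive. Since $R(f(x))=f(x)-f(f(x))$, we also have $R(f^k(x))=UR(x)$ for some $k$-product $U$.

Put $a:=\alpha/2$. For integers $s\ge1$, define the seminorms
$$\nu_s(v):=\sup\{\|Vv-v\|: V\text{ an }h\text{-product},\ h\le s\},\qquad [v]_s:=\sup_{u\ge s}\,(s/u)^a\,\nu_u(v),\tag{4}$$
and set $\nu_0(v)=[v]_0=0$. Both are nondecreasing in $s$, and
$$\nu_s(v)\le[v]_s\le2\|v\|,\qquad \nu_u(v)\le(u/s)^a[v]_s\quad(u\ge s\ge1).\tag{5}$$

These seminorms measure the error of a long step. From $x-f^h(x)=\sum_{j<h}R(f^j(x))$ we get
$$\|x-hR(x)-f^h(x)\|\le h\,\nu_{h-1}(R(x)).\tag{6}$$
We compare a trajectory with an arbitrary reference point $y$ through
$$E_t(x,y):=\|x-y\|+t\,[R(y)]_t.\tag{7}$$
This quantity is nondecreasing in $t$, and it equals $\|x-y\|$ when $y$ is a fixed point.

**Lemma 1.** *Let $K_0:=K/(1-2^{-a})$ and $L:=72K_0(12K_0)^{1/\alpha}$. For all $x,y$ and integers $t\ge1$,*
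$$t\,\|R(f^t(x))-R(y)\|\le L\,E_t(x,y),\tag{8}$$
$$s\,[R(f^t(x))]_s\le L\,(s/t)^{1+a}E_t(x,y)\qquad(1\le s\le t/2).\tag{9}$$

The proof is in App. A. The exponent in (9) exceeds one. Hence cutting a stretch of the trajectory into many pieces decreases the *sum* of the local errors, and no orthogonality between errors is needed.

### B. Construction of the factors

Define constants, depending only on $K$ and $\alpha$, by
$$m:=\lceil(32L)^{1/a}\rceil,\quad\theta:=\frac1{32m},\quad\varepsilon:=\frac{\theta}{34L},\quad S_0:=\frac8\varepsilon,\quad\delta:=\frac{\varepsilon}{40\ln(8m)}.\tag{10}$$

For integers $S\ge1$ and $i\ge0$, we define a list $W(S,i)$ of positive integers with sum $S$. It will imitate $S$ plain steps with relative accuracy $2^{-i}\theta$.

- If $S\le S_0$, then $W(S,i)$ consists of $S$ ones.
- If $S>S_0$ and $i\ge1$, put $s:=\lfloor S/(4m)\rfloor$ and $S':=S-3ms$, and concatenate:
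$$W(S,i):=\big(W(S',i+1),\ \underbrace{W(s,i-1),\dots,W(s,i-1)}_{3m-1\text{ copies}},\ W(s,i+1)\big).\tag{11}$$
- If $S>S_0$ and $i=0$, put $\omega:=\lfloor\varepsilon S\rfloor$ and append one long step:
$$W(S,0):=\big(W(S-\omega,1),\ \omega\big).\tag{12}$$

Since $m\ge6$ and $S_0\ge72m$, for $S>S_0$ we have
$$\frac S{8m}\le s\le\frac S{4m},\qquad S'\ge\frac S4,\qquad S'+s\le\frac S3,\qquad\frac{\varepsilon S}2\le\omega\le\varepsilon S.\tag{13}$$
Every list on the right of (11) and (12) has sum less than $S$, so the recursion terminates.

**Lemma 2.** *The list $W(S,i)$ has at most $2(1+\varepsilon/8)^iS^{1-\delta}$ entries.*

The proof is in App. B.

### C. Convergence analysis

**Lemma 3.** *Run (1) from $x^{(0)}=x$ with the factors $W(S,i)$, and let $T$ be their number. For every $y\in X$,*
$$\|x^{(k)}-f^{t_k}(x)\|\le2^{-i}\theta\,E_S(x,y)\qquad(0\le k\le T).\tag{14}$$
*If $i\ge1$, then also*
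$$S\,\|R(x^{(T)})-R(y)\|\le4L\,E_S(x,y).\tag{15}$$

The proof is in App. C. Taking $i=0$ and letting $y$ be a fixed point gives the main result of this section.

**Theorem 1.** *For every $K\ge1$ and $\alpha\in(0,1]$ there is $\delta>0$ with the following property. For each integer $S\ge1$ there are $T\le2S^{1-\delta}$ positive integer SOR factors with sum $S$ such that*
$$\|x^{(k)}-f^{t_k}(x^{(0)})\|\le\tfrac14\|x^{(0)}-x^*\|\qquad(0\le k\le T)\tag{16}$$
*for every $(K,\alpha)$-regular map $f$ on any normed space, every fixed point $x^*$, and every $x^{(0)}$.*

*If also $\|f^S(x)-x^*\|\le\frac14\|x-x^*\|$ for all $x$, then the PSOR with these factors satisfies*
$$\|x^{(jT)}-x^*\|\le2^{-j}\|x^{(0)}-x^*\|\qquad(j\ge0).$$

The second assertion follows from (16) at $k=T$ and the triangle inequality.

For a regular contraction with Lipschitz constant $1-1/\kappa$, we may take $S=\lceil2\kappa\rceil$. Relative error $\eta$ is then reached in $O(\kappa^{1-\delta}\log(1/\eta))$ iterations. By (16), the error inside a period never exceeds $5/4$ of its value at the start of that period.

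## IV. Application to the Nonlinear Jacobi Method

### A. Convergence acceleration

To verify (3), we use the discrete version of the Krylov–Safonov estimate [16]. The following is a special case of the interior Hölder estimate of Kuo and Trudinger [15].

**Hölder estimate [15].** *For $d\ge1$ and $\mu>0$ there are $C\ge1$ and $\sigma\in(0,1]$ with the following property. Let bounded functions $v_k:\mathbb Z^d\to\mathbb R$ satisfy*
$$v_{k+1}(p)=\sum_\xi w_{k,p}(\xi)\,v_k(p+\xi),$$
*where each $w_{k,p}$ is $\mu$-elliptic and $w_{k,p}(0)\ge\mu$. Then, for all $k\ge1$ and $p,p'\in\mathbb Z^d$,*
$$|v_k(p)-v_k(p')|\le C\big(|p-p'|/\sqrt k\big)^\sigma\|v_0\|_\infty.\tag{17}$$

The weights may depend arbitrarily on time and position. This covers the unpredictable changes of the active indices $u,v$ in (2).

**Theorem 2.** *For every $d$ and $\lambda$ there is $\delta=\delta(d,\lambda)>0$ with the following property. For all $n\ge2$ and $\zeta\in[1/2,1]$ there are positive PSOR factors of period*
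$$T\le8\lambda^{-1}\kappa^{1-\delta},$$
*depending only on $d$, $\lambda$ and $\kappa$, such that*
$$\|x^{(jT)}-x^*\|_\infty\le2^{-j}\|x^{(0)}-x^*\|_\infty\qquad(j\ge0)$$
*for every $f\in\mathcal F(n,d,\lambda,\zeta)$ and every $x^{(0)}$. Here $x^*$ is the unique fixed point of $f$.*

The proof is in App. D. The bound is independent of the number of controls and of the data $b$. It needs neither convexity of the equation nor differentiability at $x^*$.

### B. Limit of acceleration

The next theorem shows that the exponent $1-\delta$ cannot be replaced by the Chebyshev exponent $1/2$.

**Theorem 3.** *Let $d\ge2$, $\lambda\le1/(20d)$ and $\zeta=1$. There are $c>0$ and $\beta>1/2$, depending only on $d$, with the following property. Let $n\ge8$ be a power of two and let $0<\eta<1$. Suppose that real factors $\omega_0,\dots,\omega_{T-1}$ give*
$$\|x^{(T)}-x^*\|_\infty\le\eta\,\|x^{(0)}-x^*\|_\infty$$
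*for all linear $f\in\mathcal F(n,d,\lambda,1)$ and all $x^{(0)}$. Then $T\ge c\,\kappa^\beta\ln(1/\eta)$.*

The proof is in App. E. It finds non-real eigenvalues with the same argument at every scale from $n^{-2}$ to $1$. By Theorems 2 and 3, the optimal PSOR exponent for this class lies strictly between $1/2$ and $1$.

## V. Conclusion

The first half of this study showed that Hölder continuity of products of secant matrices suffices for global polynomial acceleration by PSOR in any norm. The second half applied this to the Jacobi method for uniformly elliptic Bellman–Isaacs equations and excluded the Chebyshev rate for that class.

The value of $\delta$ in (10) is extremely small, and we make no claim of a gain at practical grid sizes. The exact exponent remains open. It would be interesting to see whether factors learned by deep unfolding give a substantial speed-up on (2).

# Supplemental Material

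## Appendix A. Proof of Lemma 1

We first strengthen (3) by replacing the norm of the initial vector with a seminorm.

**Lemma 4.** *If $U$ is a $t$-product, $t\ge1$ and $0\le s\le t$, then*
$$\nu_s(Uv)\le K_0(s/t)^\alpha[v]_t,\qquad[Uv]_s\le K_0(s/t)^a[v]_t.$$

*Proof.* We may assume $s\ge1$. Fix $J\in\mathcal J$ and put $U_j:=UJ^{(2^j-1)t}$, which is a $2^jt$-product. For every $r$,
$$Uv=\sum_{j<r}U_j\big(v-J^{2^jt}v\big)+U_rv.$$
By (3) and (5), the $j$th term has $\nu_s$-seminorm at most
$$K\Big(\frac s{2^jt}\Big)^\alpha2^{ja}[v]_t=K\,2^{-ja}(s/t)^\alpha[v]_t.$$
Also $\nu_s(U_rv)\to0$ by (3). Summing over $j$ proves the first inequality.

For the second, we bound $(s/u)^a\nu_u(Uv)$ for all $u\ge s$. If $u\le t$, the first inequality gives the required bound. If $u\ge t$, then
$$\nu_u(Uv)\le\nu_u(v)+2\|Uv-v\|\le3\nu_u(v)\le3(u/t)^a[v]_t.$$
This suffices because $K_0>3$. ∎

*Proof of Lemma 1.* Write
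$$\Delta:=\|x-y\|,\quad b:=R(y),\quad r_k:=R(f^k(x)),\quad g_k:=\|r_k-b\|.$$
Put $\tau:=\frac12(12K_0)^{-1/\alpha}$ and $A:=6/\tau$, so that $L=6AK_0$.

Let $k\ge1$ and $h:=\lfloor\tau k\rfloor+1$. Consider the averaged residuals
$$c_x:=\frac{f^k(x)-f^{k+h}(x)}h,\qquad c_y:=\frac{f^k(y)-f^{k+h}(y)}h.$$
Nonexpansiveness gives $\|c_x-c_y\|\le2\Delta/(\tau k)$.

The vector $c_y$ is an average of vectors $Ub$, where $U$ has at most $2k$ factors. Hence $\|c_y-b\|\le\nu_{2k}(b)\le\sqrt2\,[b]_k$.

The vector $r_k$ is a $\lceil k/2\rceil$-product applied to $r_{\lfloor k/2\rfloor}$. By (6), Lemma 4 and (5),
$$\|r_k-c_x\|\le\nu_{h-1}(r_k)\le K_0(2\tau)^\alpha\,[r_{\lfloor k/2\rfloor}]_{\lceil k/2\rceil}\le\tfrac1{12}\big(2g_{\lfloor k/2\rfloor}+[b]_k\big).$$
Adding the three estimates gives
$$g_k\le\tfrac16g_{\lfloor k/2\rfloor}+\frac{2\Delta}{\tau k}+\tfrac32[b]_k.$$
We have $g_0\le2\Delta$, $\lfloor k/2\rfloor+1\ge(k+1)/2$ and $A/3+4/\tau=A$. Induction on $k$ therefore yields
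$$g_k\le\frac{A\Delta}{k+1}+2[b]_k\qquad(k\ge0).\tag{18}$$
This proves (8).

For $1\le s\le t/2$, Lemma 4 and (18) give
$$[r_t]_s\le K_0\Big(\frac{2s}t\Big)^a\big(2g_{\lfloor t/2\rfloor}+[b]_t\big)\le\sqrt2\,K_0\Big(\frac st\Big)^a\Big(\frac{4A\Delta}t+5[b]_t\Big)\le\frac Lt\Big(\frac st\Big)^aE_t(x,y).$$
This is (9). ∎

## Appendix B. Proof of Lemma 2

Put $q:=1+\varepsilon/8$ and $H(S,i):=S_0^\delta q^iS^{1-\delta}$. We show by induction on $S$, for all $i$ at once, that $W(S,i)$ has at most $H(S,i)$ entries. For $S\le S_0$ this holds because $S\le S_0^\delta S^{1-\delta}$.

In case (11), each sublist has a sum $S''\ge S/(8m)$, so
$$(S'')^{1-\delta}\le(8m)^\delta S^{-\delta}S''.$$
By (13), the sublists with index $i+1$ carry at most one third of the total sum. The number of entries is therefore at most
$$H(S,i)\,(8m)^\delta\Big(\frac q3+\frac2{3q}\Big).$$
Since $q\le5/4$,
$$\frac q3+\frac2{3q}=1-\frac{(q-1)(2-q)}{3q}\le1-\frac\varepsilon{40}.$$
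As $(8m)^\delta=e^{\varepsilon/40}$, the required bound follows.

In case (12), we use $\omega\ge\varepsilon S/2$ and $\delta\le1/2$. The number of entries is at most
$$1+q\,(1-\varepsilon/2)^{1/2}H(S,0)\le1+(1-\varepsilon/8)H(S,0)\le H(S,0),$$
because $H(S,0)\ge S_0=8/\varepsilon$.

Finally, $S_0^\delta\le\exp\big(\frac\varepsilon{40}\ln\frac8\varepsilon\big)\le2$. ∎

## Appendix C. Proof of Lemma 3

We use induction on $S$, simultaneously for all $i$, $x$ and $y$. Write $E:=E_S(x,y)$ and $\theta_i:=2^{-i}\theta$.

**Case 1: $S\le S_0$.** All steps are plain. The left side of (14) is zero, and (15) follows from (8).

**Case 2: $S>S_0$ and $i\ge1$.** By induction, (14) holds throughout the first sublist $W(S',i+1)$ with the bound $\theta_iE/2$.

For $0\le j\le3m$, put $u_j:=S'+js$. Let $x_j$ be the SOR iterate at which the factors used so far sum to $u_j$. Put
$$z_j:=f^{u_j}(x),\qquad\Delta_j:=\|x_j-z_j\|.$$
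We claim that
$$\Delta_j\le\Big(\frac12+\frac j{8m}\Big)\theta_iE\qquad(0\le j\le3m).\tag{19}$$
The right side is less than $\theta_iE$, and the case $j=0$ has just been shown.

Assume (19) for some $j<3m$. Since $ms\le u_j\le S$, inequality (9) gives
$$s\,[R(z_j)]_s\le Lm^{-1-a}E\le\frac E{32m}.$$
Together with $\Delta_j\le\theta E=E/(32m)$, this yields
$$E_s(x_j,z_j)\le\frac E{16m}.\tag{20}$$

The next sublist has sum $s$ and index at least $i-1$. Apply the induction hypothesis to it, with initial point $x_j$ and reference point $z_j$. Each of its iterates is within $\theta_{i-1}E/(16m)=\theta_iE/(8m)$ of the corresponding plain iterate from $x_j$. By nonexpansiveness, it is within $\Delta_j+\theta_iE/(8m)$ of the corresponding plain iterate from $z_j$. This proves (19) for $j+1$, and it proves (14) throughout this sublist.

The last sublist has index $i+1\ge1$, so (15) applies to it. With $z:=z_{3m-1}$, inequalities (20) and (13) give
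$$S\,\|R(x^{(T)})-R(z)\|\le\frac Ss\cdot4L\cdot\frac E{16m}\le2LE.$$
Since $u_{3m-1}=S-s\ge S/2$, inequality (8) gives $S\|R(z)-R(y)\|\le2LE$. Adding the two bounds proves (15).

**Case 3: $S>S_0$ and $i=0$.** By induction, (14) holds throughout $W(S-\omega,1)$ with the bound $\theta E/2$. Let $x'$ be the last iterate of that sublist. Since $S-\omega\ge S/2$, the induction hypothesis (15) gives $\|R(x')-R(y)\|\le8LE/S$. By (5),
$$\nu_{\omega-1}(R(x'))\le2\|R(x')-R(y)\|+[R(y)]_S\le\frac{17LE}S.$$
The final iterate is $x^{(T)}=x'-\omega R(x')$. By (6),
$$\|x^{(T)}-f^\omega(x')\|\le17L\varepsilon E=\theta E/2.$$
Nonexpansiveness gives $\|f^\omega(x')-f^S(x)\|\le\theta E/2$. Hence (14) also holds at $k=T$. ∎

## Appendix D. Proof of Theorem 2

All norms in this appendix are maximum norms. We apply Theorem 1 to $\bar f:=(I+f)/2$. This map has the same fixed points as $f$, and an SOR factor $\omega$ for $\bar f$ is the factor $\omega/2$ for $f$.

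**Secant matrices.** Fix $x,y$ and $p$. By (2), the number $f(x)_p-f(y)_p$ lies between the minimum and the maximum over $(u,v)$ of
$$\zeta\sum_\xi w_p^{uv}(\xi)\,(x-y)_{p+\xi}.$$
The $\lambda$-elliptic weights form a convex set. Choosing a convex combination at each site gives $f(x)-f(y)=\zeta P(x-y)$ for some $P\in\mathcal P(\lambda)$. Hence
$$\bar f(x)-\bar f(y)=\bar\zeta\,Q(x-y),\qquad\bar\zeta:=\frac{1+\zeta}2,\quad Q:=\frac{I+\zeta P}{1+\zeta}.$$
Put $\mu:=\lambda/3$. The matrix $Q$ belongs to the set $\mathcal Q$ of matrices in $\mathcal P(\mu)$ with $w_p(0)\ge\mu$ for all $p$.

**Regularity.** Let $v_k=Q_k\cdots Q_1v_0$ with $Q_j\in\mathcal Q$. Extend each $v_k$ to $\mathbb Z^d$ by odd reflection in the hyperplanes $p_i\in n\mathbb Z$, and transport the weights by the same reflections. On the hyperplanes, use the weight that equals $1/(2d+1)\ge\mu$ at $0$ and at each $\pm e_i$. By oddness, this weight preserves the zero values there. The extended functions therefore satisfy the hypotheses of (17).

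Iterating their recursion gives $v_{k+h}(p)=\mathbb E\,v_k(p+M)$. Here $M$ is a sum of $h$ increments in $\{-1,0,1\}^d$, each with conditional mean zero, so $\mathbb E|M|^2\le dh$. By (17) and Jensen's inequality,
$$\|v_{k+h}-v_k\|\le C\,(dh/k)^{\sigma/2}\|v_0\|.$$
The scalar factor satisfies
$$\bar\zeta^k-\bar\zeta^{k+h}\le\min\{1,h/k\}\le(h/k)^{\sigma/2}.$$
Thus $\bar\zeta\mathcal Q$ is $(K,\alpha)$-regular with $\alpha=\sigma/2$ and $K=Cd^{\sigma/2}+1$. These constants depend only on $d$ and $\lambda$.

**Contraction.** Let $S:=\lceil3\kappa/\lambda\rceil$ and $U=Q_S\cdots Q_1$ with $Q_j\in\mathcal Q$. We show that $\|\bar\zeta^SU\|\le1/4$.

If $\kappa=(1-\zeta)^{-1}$, then $\bar\zeta^S\le e^{-S/(2\kappa)}<1/4$.

If $\kappa=n^2$, put $\psi_p:=p_1(n-p_1)$. This function is nonnegative on the closed box, and the weights are even, so $\psi-Q\psi\ge2\mu\mathbf 1$ for every $Q\in\mathcal Q$. Therefore
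$$\psi-U\psi=\sum_{j=1}^SQ_S\cdots Q_{j+1}(\psi-Q_j\psi)\ge2\mu S\,U\mathbf 1.$$
It follows that $\|U\|=\|U\mathbf 1\|\le n^2/(8\mu S)\le1/8$.

In both cases $\bar f^S$ is a $1/4$-contraction, so $f$ has a unique fixed point. Theorem 1 applies and gives $T\le2S^{1-\delta}\le8\lambda^{-1}\kappa^{1-\delta}$. ∎

## Appendix E. Proof of Theorem 3

**Step 1: a non-real eigenvalue at each scale.** Let $\ell\ge8$. On $\{1,\dots,\ell-1\}^2$, with zero boundary values, put
$$(D_jv)_p:=2v_p-v_{p+e_j}-v_{p-e_j}.$$
The corresponding one-dimensional operator has orthonormal eigenvectors $s_k(p)\propto\sin(k\pi p/\ell)$ and eigenvalues $\mu_k=4\sin^2(k\pi/(2\ell))$. For $\ell\ge8$ we have $3.8\le\mu_2/\mu_1\le4$ and $\mu_3/\mu_1\ge8$.

Let $G$ be multiplication by $\cos(\pi p_1/\ell)\cos(\pi p_2/\ell)$, and define
$$A(\chi):=D_1+D_2+\chi\,G(D_1-D_2).$$
The rotation $(\Theta v)(p_1,p_2):=v(\ell-p_2,p_1)$ exchanges $D_1$ and $D_2$ and reverses the sign of $G$. It therefore commutes with $A(\chi)$.

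We work in the eigenspace $\{\Theta v=-\mathrm iv\}$ with the Euclidean norm. In this space, $\mu_1+\mu_2$ is a simple eigenvalue of $A(0)$, with eigenvector
$$\Phi:=s_1\otimes s_2+\mathrm i\,s_2\otimes s_1.$$
All other eigenvalues are at distance more than $2\mu_1$ from it. On the circle $|z-\mu_1-\mu_2|=\mu_1$,
$$\|G(D_1-D_2)(A(0)-z)^{-1}\|\le\max_{k,l}\frac{\mu_k+\mu_l}{|\mu_k+\mu_l-z|}\le1+\frac{|z|}{\mu_1}\le7.$$
For complex $|\chi|<1/7$, the circle thus contains no eigenvalue of $A(\chi)$ and encloses exactly one. This eigenvalue $\Lambda(\chi)$ is analytic in $\chi$ [18, Ch. II].

We have $(D_1-D_2)\Phi=(\mu_1-\mu_2)\overline\Phi$, and
$$\sum_p\cos(\pi p/\ell)\,s_1(p)s_2(p)=\tfrac12,\qquad\sum_p\cos(\pi p/\ell)\,s_k(p)^2=0.$$
Consequently
$$\Lambda'(0)=\frac{\Phi^{\mathrm H}G(D_1-D_2)\Phi}{\Phi^{\mathrm H}\Phi}=\frac{\mathrm i\,(\mu_2-\mu_1)}4.$$
By Cauchy's estimate, the $j$th Taylor coefficient of $\Lambda$ has modulus at most $7^j\mu_1$ for $j\ge1$. Hence there is an absolute constant $\chi_0\in(0,1/7)$ with $\operatorname{Im}\Lambda(\chi_0)\ge\chi_0\mu_1/2$ for all $\ell\ge8$.

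In dimension $d$, tensoring with $s_1$ in the remaining coordinates shows that $A(\chi)+D_3+\dots+D_d$ has the eigenvalue $\Lambda(\chi)+(d-2)\mu_1$. Its real part and its modulus both lie in $[(d+1.8)\mu_1,(d+4)\mu_1]$. Put
$$\varphi:=\arctan\frac{\chi_0}{2(d+4)}.$$
By continuity, some $\chi\in(0,\chi_0]$ makes the argument of this eigenvalue exactly $\varphi$. Call the resulting operator $A_\ell$ and the eigenvalue $\rho_\ell e^{\mathrm i\varphi}$. Doubling $\ell$ divides $\mu_1$ by at most four, so $\rho_{2\ell}\ge\rho_\ell/8$.

**Step 2: a segment of eigenvalues.** Let $\ell\in\{8,16,\dots,n\}$. Define $A_\ell$ on $\Omega$ by the same formula, and extend the eigenvector by odd reflection in the hyperplanes $p_j\in\ell\mathbb Z$. The coefficient $G$ is even with respect to these hyperplanes, so the extension is an eigenvector with the same eigenvalue.

For $t\in[1/8,1]$, the matrix $P:=I-tA_\ell/(2d)$ has weights
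$$w_p(0)=1-t,\qquad w_p(\pm e_j)\ge\frac{6/7}{16d}\ge\frac1{20d}.$$
Thus $P\in\mathcal P(\lambda)$. As $t$ and $\ell$ vary, the eigenvalues of $I-P$ cover the segment
$$\{re^{\mathrm i\varphi}:r_0\le r\le r_1\},\qquad r_0:=\frac{\rho_n}{16d},\quad r_1:=\frac{\rho_8}{2d}.$$
Here $r_0=O(n^{-2})$, $r_0\le r_1/2$, and $r_1$ does not depend on $n$.

Put $F(z):=\prod_{k<T}(1-\omega_kz)$. The hypothesis for $f(x)=Px$ says that $\|F(I-P)\|_\infty\le\eta$. The spectral radius is at most this norm, so $|F|\le\eta$ on the segment.

**Step 3: the degree bound.** Let $\beta:=\pi/(2(\pi-\varphi))$, which lies in $(1/2,1)$. We use the classical integral
$$\int_0^\infty\ln(1+sz)\,s^{-1-\beta}\,ds=\frac{\pi z^\beta}{\beta\sin\pi\beta}\qquad(|\arg z|<\pi).$$
Taking $z=e^{\mathrm i(\varphi-\pi)}$ and real parts gives
$$\int_0^\infty\ln|1-se^{\mathrm i\varphi}|\,s^{-1-\beta}\,ds=0.$$
The integrand is negative for $s<2\cos\varphi$ and positive afterwards, so every tail integral is nonnegative. By scaling,
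$$\int_{r_0}^\infty\ln|1-\omega re^{\mathrm i\varphi}|\,r^{-1-\beta}\,dr\ge0$$
for every $\omega>0$. The same holds for $\omega\le0$, because the integrand is then nonnegative. Summing over the factors gives
$$\int_{r_0}^\infty\ln|F(re^{\mathrm i\varphi})|\,r^{-1-\beta}\,dr\ge0.\tag{21}$$

By Bernstein's growth inequality, a polynomial of degree at most $T$ that is bounded by one on $[-1,1]$ has modulus at most $(2x)^T$ at real $x\ge1$. Applied to $r\mapsto F(re^{\mathrm i\varphi})$ on $[r_1/2,r_1]$, it gives $|F(re^{\mathrm i\varphi})|\le(8r/r_1)^T$ for $r\ge r_1$. Splitting (21) at $r_1$, we obtain
$$\frac{r_0^{-\beta}-r_1^{-\beta}}\beta\,\ln\frac1\eta\le T\int_{r_1}^\infty\ln\frac{8r}{r_1}\;r^{-1-\beta}\,dr.$$
The last integral depends only on $d$. Since $r_0\le r_1/2$ and $r_0=O(n^{-2})$, it follows that $T\ge c\,n^{2\beta}\ln(1/\eta)=c\,\kappa^\beta\ln(1/\eta)$. ∎
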